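# Sharp limits of bias reduction at no cost in variance for guided kernel estimation with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parametric guides are meant to lower the bias of a kernel estimator without raising its variance. Known results give this asymptotically, and only when the guide is good enough. We determine how far it can be achieved exactly, at every lifetime density, with bias and variance integrated over the real line. A fixed exponential correction of the Kaplan-Meier kernel estimator lowers its mean integrated squared error and raises neither component, whatever the sample size, bandwidth and censoring distribution. We then consider all linear estimators that, with complete data, never have more bias or more variance than the kernel estimator with bandwidth $h$. On a compact interval of $(0,\infty)$, their smallest worst-case bias over a Sobolev ball of integer order $\beta\ge2$ is of order $h^{(\beta+4)/3}$. The largest number of linearly independent guides supported in that interval for which they can be unbiased is of order $h^{-1/3}$. The lower bounds assume that the kernel is the convolution square of a symmetric density. The upper bounds hold under censoring up to exponentially small terms, provided follow-up extends beyond the interval.

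**Key Words:** Admissibility; Bias reduction; Density estimation; Kaplan-Meier estimator; Parametric guide; Right censoring.

## 1 Introduction

The density of a right censored lifetime is commonly estimated by smoothing the Kaplan-Meier estimator with a kernel (Blum and Susarla (1980)). Much work has gone into reducing the bias of this estimator without paying for it in variance. Talamakrouni *et al.* (2016), extending Hjort and Glad (1995), multiply the kernel at the observation $X_i$ by $g(t)/g(X_i)$, where $g$ is a parametric guide. They show that the asymptotic variance is unchanged, while the factor $f''$ in the leading bias becomes $g(f/g)''$. The leading bias thus vanishes when the guide is right. When the guide is wrong, the bias may go up or down.

In this paper we ask for the unconditional version of that result. We call an estimator *free* if, with complete data, its integrated squared bias and its integrated variance are both no larger than those of the kernel estimator, at every lifetime density. No remainder terms are allowed. How small can the bias of a free estimator be, and for how many guides can it be unbiased?

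We answer both questions for estimators that are linear in the Kaplan-Meier estimator, a class that contains the guided estimator with a fixed guide. The first step is an exact identity, which shows that a simple exponential factor improves the kernel estimator at every lifetime density and under every censoring distribution. The variance saved in this way can then be spent on a guide. It pays for order $h^{-1/3}$ parameters, and brings the bias on a compact interval down from $h^2$ to $h^{(\beta+4)/3}$ when $f$ has $\beta$ derivatives. For kernels that are convolution squares, such as the triangular and Parzen kernels, neither order can be improved by a free linear estimator. For the same kernels nothing at all can be gained if the variable of interest may take any real value. The improvement is therefore due to lifetimes being nonnegative, although it is felt far from the origin.

There is a large literature on bias reduction. Twicing (Stuetzle and Mittal (1979)), the multiplicative correction of Jones *et al.* (1995) and the infinite-order kernels of Berg *et al.* (2007) reduce the order of the bias but change the variance. Hengartner and Matzner-Løber (2009) use an oversmoothed pilot to remove the leading bias while keeping the leading variance. Efron and Tibshirani (1996) correct a kernel estimator by matching moments. Our second step borrows these ideas of residual fitting and oversmoothing, but the guarantees in those papers are asymptotic.

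The closest exact result that we know is due to Cline (1988). He showed that a kernel is admissible among kernel estimators precisely when its Fourier transform lies between 0 and 1. Our estimators improve on such kernels as well, because they are not translation equivariant. This recalls the improvement available for a normal mean known to be positive (Katz (1961)). Lower bounds on the trade-off between bias and variance were obtained by Low (1995) and Derumigny and Schmidt-Hieber (2023). They cover nonlinear estimators, but constrain the bias over a smoothness class, not at every density. Our lower bound uses the method of Blyth (1951), with a prior built from a reversible Markov chain. The use of such chains and their Dirichlet forms in admissibility problems goes back to Eaton (1992).

Section 2 defines the estimators and Section 3 states the results. Section 4 works out an example and Section 5 concludes. All proofs are in the Appendix.

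## 2 Methodology

Let $T\ge0$ have distribution $F$, survival function $S$, density $f$ and hazard $\lambda$. By a *lifetime density* we mean a density in $L^2(\mathbb R)$ that vanishes on $(-\infty,0)$. The censoring time $T^c\in[0,\infty]$ is independent of $T$ and has an arbitrary distribution $G$. We observe $n$ independent copies $(X_i,\Delta_i)$ of $X=\min(T,T^c)$ and $\Delta=1\{T\le T^c\}$. Let $H$ be the distribution function of $X$, let $\widehat F=1-\widehat S$ be the Kaplan-Meier estimator, and let $W_i$ be its jump at $X_i$ if $\Delta_i=1$ and zero otherwise.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$, and $\|\cdot\|_I$ for the norm of $L^2(I)$. Distributions and densities are identified with measures. A *linear estimator* is given by a measurable function $P(t,x)$ with $\sup_{x\ge0}\|P(\cdot,x)\|<\infty$. It acts on finite signed measures by $P\nu(t)=\int P(t,x)\,\nu(dx)$, and it estimates $f$ by $P\widehat F$. Put
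$$
\mathrm{IB}(P)=\|E P\widehat F-f\|^2,\qquad \mathrm{IV}(P)=E\|P\widehat F-EP\widehat F\|^2,\qquad \mathrm{MISE}(P)=\mathrm{IB}(P)+\mathrm{IV}(P).
$$
The traditional kernel (TK) estimator is $\widehat f=K_h\widehat F$, where $K_h(t,x)=K_h(t-x)=h^{-1}K((t-x)/h)$.

**Definition 2.1.** A linear estimator $P$ is *free* if, with complete data, $\mathrm{IB}(P)\le\mathrm{IB}(K_h)$ and $\mathrm{IV}(P)\le\mathrm{IV}(K_h)$ at every lifetime density.

The definition does not depend on $n$. The integrals run over the whole line, and the TK estimator carries no boundary correction.

Our first estimator uses the function $\sigma(t)=\sigma_0e^{-\theta t}$, where $\theta>0$ and $0<\sigma_0\le e^{-\theta h}$. It is
$$
\widehat f_0(t)=\sum_{i=1}^nW_iK_h(t-X_i)\{1+\sigma(X_i)-\sigma(t)\}. \tag{2.1}
$$
We write $\widehat f_0=P_0\widehat F$, with $P_0=K_h+A$ and $A(t,x)=K_h(t-x)\{\sigma(x)-\sigma(t)\}$. For a kernel supported in $[-1,1]$ the factor in braces in (2.1) lies in $[0,2]$ wherever it is used. Hence $\widehat f_0$ is nonnegative and involves no small denominators.

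The second estimator adds a guide. Fix an interval $I=[a,b]$ with $0<a<b<\tau$, and a $C^\infty$ function $\chi$ with $0\le\chi\le1$, equal to 1 on $I$ and with compact support in $(0,\tau)$. Let $U$ be a closed subspace of $L^2(\mathbb R)$ consisting of bounded continuous functions, with orthonormal basis $(u_j)$. We fit the residual of $\widehat f_0$ in this space:
$$
\widehat f_U=\widehat f_0+\chi\sum_ju_j\Big\{\int\chi u_j\,d\widehat F-\int\chi u_j\widehat f_0\Big\}. \tag{2.2}
$$
This is again a linear estimator, which we denote by $P_U\widehat F$.

## 3 Main results

We use the following conditions on the kernel.

**Assumption 3.1.**

(A.1) $K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$.

(A.2) $K=J*J$, where $J$ is a bounded symmetric probability density that vanishes outside $[-1/2,1/2]$.

Condition (A.2) implies (A.1) and is needed only for the lower bounds. We put $\mu=\int u^2K(u)\,du$. The letters $c$ and $C$ denote positive constants that do not depend on $h$, $n$, $f$ or $G$.

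### 3.1 Kernel estimator with an exponential correction

For a finite signed measure $\nu$ on $[0,\infty)$, define
$$
\Gamma(\nu)=\int_{-h}^\infty\Big(\frac1{\sigma(t)}-1\Big)\{A\nu(t)\}^2\,dt\ \ge0 .
$$

**Theorem 3.1.** *Suppose (A.1) holds. Let $n\ge1$, $h>0$, the lifetime density $f$ and the censoring distribution $G$ be arbitrary.*

1. *We have $\mathrm{IB}(P_0)\le\mathrm{IB}(K_h)$, $\mathrm{IV}(P_0)\le\mathrm{IV}(K_h)$ and*
$$\mathrm{MISE}(P_0)\le\mathrm{MISE}(K_h)-E\,\Gamma(\widehat F).$$
*Moreover $E\,\Gamma(\widehat F)>0$ whenever $\Pr(\Delta=1)>0$.*

2. *Let $\widehat\Lambda$ be the Nelson-Aalen estimator, and suppose that $\lambda$ is bounded. Then*
$$E\int\big\{(P_0\widehat\Lambda-\lambda)^2-(K_h\widehat\Lambda-\lambda)^2\big\}\le-E\,\Gamma(\widehat\Lambda).$$

The theorem assumes neither smoothness of $f$ nor sufficient follow-up. The Kaplan-Meier estimator is biased, but its bias enters the comparison with a favourable sign.

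### 3.2 Kernel estimator with a guide

From now on $\sigma_0=1/2$ and $\theta$ is fixed. The cost of the guide is governed by the length scale $\ell$ on which the members of $U$ vary.

**Assumption 3.2.** Every $u\in U$ is three times continuously differentiable, and
$$\|u^{(k)}\|_\infty\le B\,\ell^{-k-1/2}\|u\|,\qquad k=0,1,2,3.$$

**Theorem 3.2.** *Suppose (A.1) and Assumption 3.2 hold. There are constants $h_0$, $C_0$ and $C$, depending only on $K,\theta,\tau,\chi$ and $B$, such that the following holds whenever $h\le h_0$ and $C_0h\le\ell^3\le1$.*

1. *The estimator $P_U$ is free.*

2. *For every $n$, $G$ and lifetime density $f$,*
$$\mathrm{MISE}(P_U)\le\mathrm{MISE}(K_h)+Ch\,H(\tau+2h)^n.$$

3. *For every $n$, $G$ and lifetime density $f$,*
$$\|E\widehat f_U-f\|_I\le\inf_{u\in U}\|\chi(f-P_0f)-u\|+Ch^{-1/2}H(\tau+2h)^n,$$
*and the last term can be omitted with complete data.*

The remainders are exponentially small in $n$ when $\tau+2h$ stays below the right endpoint of $H$. A first consequence is that a given family of guides can be reproduced exactly, with no loss when it is wrong.

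**Corollary 3.1.** *Suppose (A.1) holds. Let $V$ be the span of finitely many lifetime densities that are $C^5$ on $(0,\infty)$, and suppose that no nonzero member of $V$ is affine on $I$. Take $U=\{\chi(v-P_0v):v\in V\}$. For every sufficiently small $\theta$, and all $h$ below a threshold depending on $\theta$, the estimator $P_U$ is free. With complete data it is exactly unbiased on $I$ at every density in $V$.*

### 3.3 Optimal rates

Let $\beta\ge2$ be an integer and $L>0$. Let $\mathcal F_\beta(L)$ be the set of lifetime densities whose restriction to $(0,\tau)$ has norm at most $L$ in the Sobolev space $H^\beta(0,\tau)$. Define
$$
b_\beta(h)=\inf_{P\text{ free}}\ \sup_{f\in\mathcal F_\beta(L)}\|Pf-f\|_I .
$$
Let $p(h)$ be the supremum of the integers $p$ with the following property: there are $p$ linearly independent lifetime densities $v_1,\dots,v_p$ supported in $I$, and a free $P$, such that $Pv_j=v_j$ on $I$ for all $j$.

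The next theorem is our main result.

**Theorem 3.3.** *Suppose (A.2) holds. For all sufficiently small $h$,*
$$
c\,h^{(\beta+4)/3}\le b_\beta(h)\le C\,h^{(\beta+4)/3}\qquad\text{and}\qquad c\,h^{-1/3}\le p(h)\le C\,h^{-1/3}.
$$
*The upper bound on $b_\beta(h)$ and the lower bound on $p(h)$ need only (A.1). They are attained by estimators of the form (2.2) to which Theorem 3.2 applies, and the estimator used for $b_\beta(h)$ does not depend on $\beta$ or $L$.*

The exponent comes from a balance. The exponential correction saves variance of order $h/n$, whereas a guide at resolution $\ell$ costs up to order $h^2\ell^{-3}/n$. The two match at $\ell\asymp h^{1/3}$. That no other linear construction does better follows from the next inequality, in which
$$[e,e']_h=\langle e,e'-K_he'\rangle+h^2\langle e,e'\rangle .$$

**Proposition 3.1.** *Suppose (A.2) holds. Let $I$ and $I'$ be any compact intervals of $\mathbb R$, with $I$ in the interior of $I'$. There are $h_0$ and $C$, depending only on $J$, $I$ and $I'$, with the following property. Let $h\le h_0$, and let $\|P(\cdot,x)\|$ be bounded on $I'$. Suppose that, for complete samples of size $n=\lceil h^{-2}\rceil$, $\mathrm{MISE}(P)\le\mathrm{MISE}(K_h)$ at every bounded density supported in $I'$. Then $D=P-K_h$ satisfies*
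$$
\int_I\|D(\cdot,x)\|^2dx\le Ch\qquad\text{and}\qquad\sum_j\|De_j\|^2\le Ch \tag{3.1}
$$
*for every finite family $(e_j)$ in $L^2$ that is supported in $I$ and orthonormal for $[\cdot,\cdot]_h$.*

**Corollary 3.2.** *Suppose (A.2) holds, and let $\|P(\cdot,x)\|$ be locally bounded in $x\in\mathbb R$. If the two inequalities of Definition 2.1 hold at every bounded, compactly supported density on $\mathbb R$, then $P=K_h$ almost everywhere.*

On the whole line, then, every fixed positive continuous guide that changes the estimator raises the bias or the variance at some density.

**Remark 3.1.** The Epanechnikov kernel does not satisfy (A.2). Its Fourier transform takes negative values, so it can already be improved within the class of kernel estimators (Cline (1988)). Theorems 3.1 and 3.2 apply to it, but we claim no lower bound for it.

## 4 Example

We compare two ways of using an exponential function, with complete data and a lifetime density $f\in H^2(\mathbb R)$. As $h\to0$, the integrated squared bias of the TK estimator is asymptotic to $\mu^2h^4\|f''\|^2/4$.

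Talamakrouni *et al.* (2016) use the multiplicative guide $g(t)=\theta e^{-\theta t}$ in their simulations. It replaces $\|f''\|^2$ by
$$\|f''+2\theta f'+\theta^2f\|^2=\|f''\|^2+2\theta^2\|f'\|^2+\theta^4\|f\|^2 .$$
Although this guide can help at individual points, it increases the leading integrated squared bias at every such $f$.

For the estimator (2.1) with $\sigma_0=e^{-\theta h}$, the proof of Theorem 3.1 gives $\mathrm{IB}(P_0)=\mathrm{IB}(K_h)-\Gamma(f)$. Since $h^{-2}Af\to\mu(2\sigma'f'+\sigma''f)/2$, the quantity $\|f''\|^2$ is now replaced by
$$\|f''\|^2-\theta^2\int_0^\infty e^{-\theta t}(1-e^{-\theta t})\{2f'(t)-\theta f(t)\}^2dt .$$
This is smaller at every such $f$, including those that vanish near the origin.

For the gamma density $f(t)=t^2e^{-t}/2$ we have $\|f''\|^2=3/16$. With $\theta=4$ the subtracted term is $16(1/108-0.00296)\approx0.1008$. About 54% of the leading integrated squared bias is removed.

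## 5 Conclusion

For lifetime data, the bias of a kernel estimator can be reduced with no increase in integrated variance at any density. For linear estimators and kernels that are convolution squares, we found the exact order of what is possible: bias $h^{(\beta+4)/3}$, and $h^{-1/3}$ guide parameters. The exponential correction improves on the kernel estimator exactly under arbitrary censoring. For the guided estimator, censoring adds only the remainders in Theorem 3.2.

All results concern a non-random bandwidth and integrated errors. The lower bounds do not cover nonlinear estimators, such as those with a guide fitted by maximum likelihood. The sharp constants in Theorem 3.3 are not determined here.

## 6 Appendix

We begin with two lemmas. Let $\delta_s$ be the unit mass at $s$, and let $F_s$ be the law of $T$ given $T>s$.

**Lemma 6.1.** *For every finite signed measure $\nu$ on $[0,\infty)$, $\|P_0\nu\|^2=\|K_h\nu\|^2-\Gamma(\nu)$.*

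**Proof.** Fix $x,y\ge0$ and put $w(t)=K_h(t-x)K_h(t-y)$. The reflection $t\mapsto x+y-t$ leaves $w$ unchanged, and $\sigma(x)\sigma(y)/\sigma(t)=\sigma(x+y-t)$. Hence
$$
\int w(t)\frac{\{\sigma(x)-\sigma(t)\}\{\sigma(y)-\sigma(t)\}}{\sigma(t)}\,dt=\int w(t)\{2\sigma(t)-\sigma(x)-\sigma(y)\}\,dt .
$$
Integrating against $\nu(dx)\nu(dy)$ gives $\int(A\nu)^2/\sigma=-2\langle K_h\nu,A\nu\rangle$. Now expand $\|K_h\nu+A\nu\|^2$. □

The second lemma is a form of the martingale representation of the Kaplan-Meier estimator (Gill (1980)). Let $X_{(n)}=\max_iX_i$. We complete $\widehat F$ with the true tail:
$$\overline F=\widehat F+\widehat S(X_{(n)})F_{X_{(n)}} .$$
With complete data, $\overline F=\widehat F$.

**Lemma 6.2.** *We have $E\overline F=F$, and $E\widehat F$ has density $\rho f$ for a nonincreasing function $\rho$ with values in $[0,1]$. There is a function $w\ge0$ such that, for every linear estimator $P$,*
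$$E\|P(\overline F-F)\|^2=\int_{\{S>0\}}\|P(\delta_s-F_s)\|^2w(s)\,ds. \tag{6.1}$$

**Proof.** Let $Y(s)=\sum_i1\{X_i\ge s\}$, and let $N$ count the uncensored observations. Then $M=N-\int Y\lambda$ is a square integrable martingale with predictable variation $\int Y\lambda$, and $d\widehat F(s)=\widehat S(s-)\,dN(s)/Y(s)$.

For bounded $g$, write $F_s(g)=\int g\,dF_s$. Its derivative in $s$ is $\lambda(s)\{F_s(g)-g(s)\}$. Apply the product rule to $\int_{[0,s]}g\,d\widehat F+\widehat S(s)F_s(g)$ between $s=0$ and $s=X_{(n)}$. This yields
$$
\int g\,d(\overline F-F)=\int_0^{X_{(n)}}\frac{\widehat S(s-)}{Y(s)}\{g(s)-F_s(g)\}\,dM(s).
$$
The integrand is bounded and predictable. So the left side has mean zero and variance $\int\{g(s)-F_s(g)\}^2w(s)\,ds$, where $w(s)=\lambda(s)E[\widehat S(s-)^2/Y(s);Y(s)>0]$. Summing over the coordinates of $P(\cdot,x)$ in an orthonormal basis gives (6.1).

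Finally, $E\overline F=F$ shows that $E\widehat F$ has density $\rho f$, where $\rho(x)$ is the positive part of $1-E[\widehat S(X_{(n)})/S(X_{(n)});X_{(n)}<x]$. This function is nonincreasing. □

**Proof of Theorem 3.1.**

1. Since $A(t,x)=-A(x,t)$, and $\sigma$ and $\rho$ are both nonincreasing,
$$
2\langle A(\rho f),f\rangle=\iint K_h(t-x)\{\sigma(x)-\sigma(t)\}\{\rho(x)-\rho(t)\}f(x)f(t)\,dx\,dt\ge0. \tag{6.2}
$$
Lemma 6.1, applied to $E\widehat F$ and to $\widehat F-E\widehat F$, gives
$$
\mathrm{IB}(P_0)-\mathrm{IB}(K_h)=-\Gamma(E\widehat F)-2\langle A(\rho f),f\rangle,\qquad \mathrm{IV}(P_0)-\mathrm{IV}(K_h)=-E\,\Gamma(\widehat F-E\widehat F).
$$
Both are nonpositive. As $\Gamma$ is a quadratic form, their sum is at most $-E\,\Gamma(\widehat F)$.

If some observation is uncensored, only the smallest one contributes to $A\widehat F$ near the left end of its support. Thus $A\widehat F$ is not almost everywhere zero, and $\Gamma(\widehat F)>0$.

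2. By Lemma 6.1 the integral equals $-\Gamma(\widehat\Lambda)-2\int\lambda\,A\widehat\Lambda$. The measure $E\widehat\Lambda$ has density $\Pr(Y(x)>0)\lambda(x)$, and $\Pr(Y(x)>0)$ is nonincreasing. So (6.2) applies with $\lambda$ in place of $f$. The double integral converges because $\lambda$ is bounded and $\sigma$ is integrable on $[0,\infty)$. □

**Proof of Theorem 3.2.** Take $C_0\ge1$, so that $h\le\ell\le1$. Take $h_0\le1$ so small that $\sigma\le2/3$ on $[-h_0,\infty)$.

Let $\Pi$ be the orthogonal projection onto $U$, and put $Ru=\chi\Pi u$. Then $\|R\|\le1$. Define $R^*\nu$ for a measure $\nu$ by $\langle R^*\nu,u\rangle=\int Ru\,d\nu$. In this notation,
$$P_U\nu=P_0\nu+RR^*(\nu-P_0\nu).$$
In particular $f-P_Uf=(1-RR^*)(f-P_0f)$. Since $0\le RR^*\le1$,
$$\|f-P_Uf\|\le\|f-P_0f\|\le\|f-K_hf\|. \tag{6.3}$$

Let $\Gamma_\tau$ be defined as $\Gamma$, with the integral restricted to $[-h,\tau+h]$, and put
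$$\Psi(\nu)=\|P_U\nu\|^2-\|P_0\nu\|^2-\Gamma_\tau(\nu).$$
The main step is to prove that
$$\Psi(\nu)\le0\qquad\text{for }\nu=\delta_s-F_s. \tag{6.4}$$
If $s>\tau+h$, then $P_U\nu=P_0\nu$ and (6.4) is clear. So let $s\le\tau+h$, and put $d=\int\min\{1,(x-s)/h\}F_s(dx)$. We bound the cost of the guide and the saving from the correction in terms of $d$.

*The cost.* Let $\|u\|=1$ and $g=Ru$. Then $\|g^{(k)}\|_\infty\le C\ell^{-k-1/2}$ for $k\le3$. Also $\int g\,d(\nu-P_0\nu)=\int\tilde g\,d\nu$, where
$$\tilde g=(1+\sigma)(g-K_hg)-\{\sigma g-K_h(\sigma g)\}.$$
The bound $\|\varphi-K_h\varphi\|_\infty\le h^2\|\varphi''\|_\infty/2$ gives
$$\|\tilde g\|_\infty\le Ch^2\ell^{-5/2},\qquad\|\tilde g'\|_\infty\le Ch^2\ell^{-7/2}. \tag{6.5}$$
Any bounded Lipschitz $\varphi$ satisfies $|\int\varphi\,d\nu|\le d\max(2\|\varphi\|_\infty,h\|\varphi'\|_\infty)$. Therefore $\|R^*\nu\|\le C\ell^{-1/2}d$, and $y=R^*(\nu-P_0\nu)$ satisfies $\|y\|\le Ch^2\ell^{-5/2}d$. It follows that
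$$
\|P_U\nu\|^2-\|P_0\nu\|^2=2\langle R^*\nu-y,y\rangle+\|Ry\|^2\le2\|R^*\nu\|\,\|y\|\le Ch^2\ell^{-3}d^2. \tag{6.6}
$$

*The saving.* Choose $\kappa>0$ such that $K$ is bounded away from zero on a nondegenerate interval with left endpoint $\kappa$. For $x\ge s$, let
$$
\alpha(x)=-\int_{s-h}^{s-\kappa h}A(t,x)\,dt=\sigma(x)\int_{\kappa+(x-s)/h}^\infty K(u)(e^{\theta hu}-1)\,du .
$$
Since $\sigma(x)\le\sigma(s)$ and $\sigma(s)\ge\sigma(\tau+1)$,
$$
\alpha(s)-\alpha(x)\ge\sigma(s)\int_\kappa^{\kappa+(x-s)/h}K(u)(e^{\theta hu}-1)\,du\ge ch\min\{1,(x-s)/h\}.
$$
Thus $|\int_{s-h}^{s-\kappa h}A\nu|\ge chd$. Since $1/\sigma-1\ge1/2$, the Cauchy-Schwarz inequality gives $\Gamma_\tau(\nu)\ge chd^2$. Comparison with (6.6) proves (6.4) when $C_0$ is large enough.

By (6.1), applied to each of the three squared norms in $\Psi$, we conclude that $E\Psi(\overline F-F)\le0$. We can now prove the three statements.

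1. With complete data, Lemma 6.1 gives $\mathrm{IV}(P_U)-\mathrm{IV}(K_h)\le E\Psi(\overline F-F)\le0$. Together with (6.3), this shows that $P_U$ is free.

2. Put $\Phi(\nu)=\|P_U\nu-f\|^2-\|P_0\nu-f\|^2-\Gamma_\tau(\nu)$. Theorem 3.1 gives $\mathrm{MISE}(P_U)-\mathrm{MISE}(K_h)\le E\Phi(\widehat F)$. On the other hand,
$$E\Phi(\overline F)=\Phi(F)+E\Psi(\overline F-F)\le0.$$
With $y=R^*(\nu-P_0\nu)$ we can write
$$\Phi(\nu)=2\langle R^*\nu-y-R^*f,\,y\rangle+\|Ry\|^2-\Gamma_\tau(\nu).$$
This depends only on the restriction of $\nu$ to $[0,\tau+2h]$. So $\Phi(\widehat F)=\Phi(\overline F)$ outside the event $\{X_{(n)}\le\tau+2h\}$, which has probability $H(\tau+2h)^n$.

For a subprobability $\nu$, the norms $\|R^*\nu\|$ and $\|R^*f\|$ are at most $C\ell^{-1/2}$, and (6.5) gives $\|y\|\le Ch^2\ell^{-5/2}$. Also $\Gamma_\tau(\nu)\le C\sup_x\|A(\cdot,x)\|^2\le Ch$. Hence $|\Phi(\nu)|\le C(h^2\ell^{-3}+h)\le Ch$, and the statement follows.

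3. Let $r=f-P_0f$. On $I$ we have $f-P_Uf=\chi r-\Pi(\chi r)$, which proves the statement for complete data. In general, $P_U\widehat F$ and $P_U\overline F$ agree on $I$ outside the same event. Both have norm at most $\sup_x\|P_U(\cdot,x)\|\le Ch^{-1/2}$, and $EP_U\overline F=P_Uf$. □

In the next two proofs we use the identity
$$
v-P_0v=(1-\sigma)(v-K_hv)+\{\sigma v-K_h(\sigma v)\}. \tag{6.7}
$$
Put $\mathcal Lv=v''+2\sigma'v'+\sigma''v$. By Taylor's formula, on the support of $\chi$,
$$
v-P_0v=-\tfrac12\mu h^2\mathcal Lv+O(h^3\|v\|_{C^3}),\qquad |(v-P_0v)^{(k)}|\le Ch^2\|v\|_{C^{k+2}}\quad(k\le3). \tag{6.8}
$$
The norms are taken over a fixed compact neighbourhood of that support in $(0,\tau)$.

**Proof of Corollary 3.1.** As $\theta\to0$, $\mathcal Lv\to v''$ in $L^2(I)$, uniformly on the unit sphere of $V$. So for small $\theta$ the map $\mathcal L:V\to L^2(I)$ is injective. Fix such a $\theta$ and any norm $|\cdot|$ on $V$. By (6.8), for small $h$ the function $u=\chi(v-P_0v)$ satisfies $\|u\|\ge ch^2|v|$ and $\|u^{(k)}\|_\infty\le Ch^2|v|$ for $k\le3$. Assumption 3.2 therefore holds with $\ell=1$ and $B$ independent of $h$. Apply parts 1 and 3 of Theorem 3.2. □

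**Proof of Proposition 3.1.** We construct a prior under which $K_h$ is almost the best linear estimator.

*The prior.* Choose $[a_1,b_1]$ in the interior of $I'$, with $I$ in its interior. Let $q$ be the probability density proportional to $(z-a_1)^4(b_1-z)^4$ on $[a_1,b_1]$. Put $J_h=h^{-1}J(\cdot/h)$ and $m=J_h*q$.

The joint density $q(z)J_h(x-z)$ has marginals $q$ and $m$. Alternating between its two conditional distributions gives a reversible Markov chain $Y_0,Y_1,\dots$, with law $m$ at even times and law $q$ at odd times. The transition density from $Y_0$ to $Y_2$ is
$$Q(x,y)=\frac1{m(x)}\int J_h(x-z)J_h(y-z)q(z)\,dz .$$
As an operator on $L^2(m)$, $Q$ is the product of a conditional expectation and its adjoint, so $0\le Q\le1$.

For $j\ge1$, let $f_j$ be the conditional density of $Y_0$ given $Y_j$. It is a mixture of translates of $J_h$, hence bounded, and it is supported in $I'$ for small $h$. Given $Y_j$, the variables $Y_0$ and $Y_{2j}$ are independent and identically distributed. Therefore
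$$Ef_j(x)=m(x),\qquad Ef_j(x)f_j(y)=m(x)Q^j(x,y).$$
Let $r=1-1/n$. The prior draws $j$ with probability $(1-r)r^{j-1}$ and sets $f=f_j$.

*The Bayes risk.* Let $\mathcal H$ be the space of $L^2(\mathbb R)$-valued functions $V(x)$ that are square integrable with respect to $m$, with inner product $\langle\cdot,\cdot\rangle_m$. The operator $Q$ acts on $\mathcal H$ through the variable $x$. We regard $P$ as the element $x\mapsto P(\cdot,x)$ of $\mathcal H$, and we write $Q_0$ for $x\mapsto Q(x,\cdot)$. With complete data,
$$n\,\mathrm{MISE}(P)=(n-1)\|Pf\|^2-2n\langle Pf,f\rangle+n\|f\|^2+\int\|P(\cdot,x)\|^2f(x)\,dx .$$
Moreover $E\|Pf_j\|^2=\langle P,Q^jP\rangle_m$ and $E\langle Pf_j,f_j\rangle=\langle P,Q^{j-1}Q_0\rangle_m$.

Put $\mathcal N=(1-rQ)^{-1}$ and $\|V\|_{\mathcal N}^2=\langle V,\mathcal NV\rangle_m$. Summing the geometric series shows that the prior mean of $n\,\mathrm{MISE}(P)$ is $\|P-Q_0\|_{\mathcal N}^2$ plus a term that does not involve $P$. The hypothesis thus gives $\|P-Q_0\|_{\mathcal N}\le\|K_h-Q_0\|_{\mathcal N}$, and so
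$$\|D\|_{\mathcal N}\le2\|K_h-Q_0\|_{\mathcal N}. \tag{6.9}$$

*The distance from $K_h$ to $Q_0$.* For $V\in\mathcal H$, put $V^z=\int J_h(x-z)V(x)\,dx$ and
$$\mathcal E(V)=\langle V,(1-Q)V\rangle_m=\iint q(z)J_h(x-z)\|V(x)-V^z\|^2dx\,dz .$$
Since $n=\lceil h^{-2}\rceil\ge2$,
$$\tfrac12\{\mathcal E(V)+h^2\|V\|_m^2\}\le\langle V,\mathcal N^{-1}V\rangle_m\le\mathcal E(V)+h^2\|V\|_m^2. \tag{6.10}$$
Because $K_h=J_h*J_h$,
$$\langle K_h-Q_0,V\rangle_m=\iint J_h(x-z)\{m(x)-q(z)\}\langle J_h(\cdot-z),V(x)\rangle\,dx\,dz, \tag{6.11}$$
where $\|J_h\|\le Ch^{-1/2}$.

First let $z\in[a_1+2h,b_1-2h]$. On $[z-h,z+h]$ both $|q'|$ and $|q''|$ are at most $Cq(z)^{1/2}$, since $q$ vanishes to fourth order at the endpoints. Hence, for $|x-z|\le h/2$,
$$|m(x)-q(z)|\le Chq(z)^{1/2},$$
and also
$$\Big|\int J_h(x-z)\{m(x)-q(z)\}dx\Big|=|K_hq(z)-q(z)|\le Ch^2q(z)^{1/2}.$$
Write $V(x)=\{V(x)-V^z\}+V^z$, and use the first bound on the first term and the second bound on the second. By the Cauchy-Schwarz inequality, these values of $z$ contribute at most $Ch^{1/2}\mathcal E(V)^{1/2}+Ch^{3/2}\|V\|_m$ to (6.11).

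For the remaining $z$, only points $x$ within $3h$ of $a_1$ or $b_1$ contribute. This set has $m$-measure at most $Ch^5$. Since $\int J_h(x-z)\{m(x)+q(z)\}dz=2m(x)$, the contribution is at most $Ch^2\|V\|_m$.

Together with (6.10), these bounds give $\langle K_h-Q_0,V\rangle_m^2\le Ch\langle V,\mathcal N^{-1}V\rangle_m$. Taking $V=\mathcal N(K_h-Q_0)$ and using (6.9), we obtain
$$\|D\|_{\mathcal N}^2\le Ch. \tag{6.12}$$

*The two inequalities.* The first inequality in (3.1) follows from (6.12), because $\mathcal N\ge1$ and $m\ge c$ on $I$.

For the second, let $e$ be supported in $I$ and put $\varphi=e/m$. The restriction of $1/m$ to $I$ extends to a function on $\mathbb R$ that is bounded and Lipschitz, uniformly in $h$. Also $m(x)Q(x,y)\le\|q\|_\infty K_h(x-y)$. Therefore
$$
\mathcal E(\varphi)\le C\iint K_h(x-y)\{\varphi(x)-\varphi(y)\}^2dx\,dy\le C\iint K_h(x-y)\{e(x)-e(y)\}^2dx\,dy+Ch^2\|e\|^2 .
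$$
The last double integral equals $2\langle e,e-K_he\rangle$. So $\langle\varphi,\mathcal N^{-1}\varphi\rangle_m\le C[e,e]_h$, by (6.10).

Now let $e=\sum_jc_je_j$ with $\sum_jc_j^2=1$. For almost every $t$,
$$\Big\{\sum_jc_jDe_j(t)\Big\}^2=\langle D(t,\cdot),\varphi\rangle_m^2\le C\langle D(t,\cdot),\mathcal ND(t,\cdot)\rangle_m .$$
Maximize over $(c_j)$, integrate over $t$ and apply (6.12). □

**Proof of Theorem 3.3.** For a length $\ell$, the *cells* are the intervals $[a+j\ell,a+(j+1)\ell]$ with $0\le j<\lfloor(b-a)/\ell\rfloor$.

1. *Upper bound on $b_\beta(h)$.* Let $U$ consist of the functions whose Fourier transform vanishes outside $[-1/\ell,1/\ell]$. By Fourier inversion and the Cauchy-Schwarz inequality, Assumption 3.2 holds with $B=1$. Take $\ell=(C_0h)^{1/3}$, so that $P_U$ is free.

Let $f\in\mathcal F_\beta(L)$ and $g=\chi(f-P_0f)$. By (6.7) and Taylor's formula with integral remainder, $\|g^{(\beta-2)}\|\le Ch^2$. The distance from $g$ to $U$ is at most $\ell^{\beta-2}\|g^{(\beta-2)}\|$. Part 3 of Theorem 3.2 now gives
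$$\|P_Uf-f\|_I\le Ch^2\ell^{\beta-2}\le Ch^{(\beta+4)/3}.$$

2. *Lower bound on $p(h)$.* Let $\psi$ be a $C^\infty$ density supported in $[1/3,2/3]$. For each cell put $v_j(x)=\ell^{-1}\psi((x-a)/\ell-j)$ and $g_j=v_j-P_0v_j$. When $h<\ell/3$, the function $g_j$ is supported in the $j$th cell, where $\chi=1$. By (6.8), once $\ell$ and $h/\ell$ are small,
$$\|g_j\|\ge ch^2\ell^{-5/2},\qquad\|g_j^{(k)}\|_\infty\le Ch^2\ell^{-3-k}\quad(k\le3).$$
The span $U$ of the $g_j$ therefore satisfies Assumption 3.2, with $B$ independent of $h$ and $\ell$. Take $\ell=(C_0h)^{1/3}$. Then $P_U$ is free and is unbiased on $I$ at each $v_j$. There are at least $ch^{-1/3}$ of these densities.

In the remaining two parts $P$ is free and $D=P-K_h$. Proposition 3.1 applies with any suitable $I'\subset(0,\infty)$.

3. *Lower bound on $b_\beta(h)$.* Let $\psi\ne0$ now be a $C^\infty$ function supported in $[1/3,2/3]$ with integral zero. Let $\ell=\eta h^{1/3}$, with $\eta$ to be chosen, and put $e_j(x)=\psi((x-a)/\ell-j)$ for each cell.

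For small $h$ the $e_j$ are orthogonal for $[\cdot,\cdot]_h$, and $[e_j,e_j]_h\le Ch^2/\ell$. By (3.1), $\sum_j\|De_j\|^2\le C_1h^3/\ell$. Averaging over random signs, we find a sum $e=\sum_j\pm e_j$ with $\|De\|^2\le C_1h^3/\ell$.

The functions $e_j-K_he_j$ are supported in distinct cells, so Taylor's formula gives $\|e-K_he\|_I^2\ge c_1h^4\ell^{-4}$. Neither $c_1$ nor $C_1$ depends on $\eta$. Choosing $\eta^3=c_1/(4C_1)$, we get
$$\|Pe-e\|_I\ge\|K_he-e\|_I-\|De\|\ge\tfrac12c_1^{1/2}h^2\ell^{-2}.$$

Fix $f_*\in\mathcal F_\beta(L/2)$ that equals a positive constant on $(0,\tau)$. Such a density exists, because the remaining mass can be placed beyond $\tau$. For a small constant $\epsilon$, both $f_*+\epsilon\ell^\beta e$ and $f_*-\epsilon\ell^\beta e$ belong to $\mathcal F_\beta(L)$. At one of them the norm of the bias on $I$ is at least
$$\epsilon\ell^\beta\|Pe-e\|_I\ge ch^2\ell^{\beta-2}\ge ch^{(\beta+4)/3}.$$

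4. *Upper bound on $p(h)$.* Suppose that $Pv=v$ on $I$ for all $v$ in a space of dimension $p\ge2$, whose members are supported in $I$. Divide $I$ into $\lfloor p/2\rfloor$ equal intervals, of length $\ell$. Let $V_0$ be the subspace of functions with integral zero on each of them. Its dimension is at least $p/2$.

Let $e\in V_0$, and let $g$ be its projection onto the frequencies $|\xi|\le\pi/(2\ell)$. Poincaré's inequality on each interval gives
$$\|g\|^2=\langle e,g\rangle\le\|e\|(\ell/\pi)\|g'\|\le\|e\|\|g\|/2.$$
So at least three quarters of $\|e\|^2$ lies at higher frequencies. The Fourier transform $k$ of $K$ satisfies $1-k(\xi)\ge c\min(\xi^2,1)$. Hence
$$\langle e,e-K_he\rangle\ge\gamma\|e\|^2,\qquad\gamma=c\min(h^2p^2,1).$$
Since $\gamma\ge ch^2$, this also gives $[e,e]_h\le C\langle e,e-K_he\rangle$.

On $I$ we have $De=e-K_he$, and $e$ is supported in $I$. Therefore
$$\|De\|^2\ge\frac{\langle e,e-K_he\rangle^2}{\|e\|^2}\ge c\gamma[e,e]_h .$$
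Apply (3.1) to a basis of $V_0$ that is orthonormal for $[\cdot,\cdot]_h$. We obtain $p\min(h^2p^2,1)\le Ch$, which for small $h$ forces $p\le Ch^{-1/3}$. □

**Proof of Corollary 3.2.** For $z>0$, the estimator $zP(zt,zx)$ satisfies the same hypothesis with bandwidth $h/z$. For large $z$, apply the first inequality in (3.1) to it, with $I=[-1,1]$ and $I'=[-2,2]$. After a change of variables,
$$\int_{-z}^z\|P(\cdot,x)-K_h(\cdot-x)\|^2dx\le Ch/z .$$
Let $z\to\infty$. □
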